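# Re-Seeding Graph DNA: Connectivity Takes $\Theta(\log\log n)$ Passes at Fixed Depth and Polylogarithmic Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph DNA encodes the $d$-hop neighborhoods of an $n$-node graph by propagating Bloom filters with bitwise OR. We ask how much of the graph can be recovered from such codes alone, when the hash functions are arbitrary and may be chosen anew after each pass. With $r$ passes, recovering even the connected components of a forest requires $\Omega(n^{1/((d+1)^r-1)}/(d^2r))$ bits per node. A single pass that keeps only its final codes, as Graph DNA does, requires $\Omega(n/d)$ bits. We show that the exponential decay of the exponent in $r$ can be attained. For fixed $d$ and code length $\log^{14}n\le c\le n$, the number of passes needed by a randomized encoder is $\Theta(\log(1+\log n/\log c))$. At polylogarithmic length this is $\Theta(\log\log n)$, whereas the earlier algorithm for Boolean matrix–vector queries uses $O(\log n)$ rounds. With the same number of passes and polylogarithmic length, we also estimate all distances, and the $d$-hop Laplacian regularizer at any one fixed embedding, within a factor $2^{O((\log\log n)^2)}$.

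## 1 Introduction

Recommender systems often come with a graph on the users, and neighbors several hops away can be informative. Since multi-hop neighborhoods are expensive to store, Wu, Yu, Rao, Sharpnack and Hsieh [1] proposed Graph DNA. Each node starts with a $c$-bit Bloom filter of its own name and takes the OR with its neighbors' filters $d$ times. The resulting codes supplement or replace the adjacency matrix in collaborative filtering. The analysis in [1] shows that common bits track neighborhood overlap, and that $c=O(\log n)$ suffices when neighborhood sizes are fixed. The authors suggest that the method works because of its connection to shortest-path distance.

In this paper we study how far this kind of encoding can go on general graphs. Codes that approximate distances, or a Laplacian regularizer, within any finite factor must reveal which nodes are connected. We show that one pass cannot do this with short codes, whatever the hash functions are. We therefore let the encoder inspect its codes, choose new seeds and propagate again.

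For fixed depth and length at least $\log^{14}n$, we determine the number of passes needed for connectivity up to a constant factor. The lower bound hides one edge under several generations of trees, so that each pass removes only one generation. The upper bound uses a vertex-sampling lemma to reduce the number of clusters that a node must identify to roughly its square root every five passes. It outputs a spanner, and so also approximates distances.

**Related Work.** Propagating mergeable sketches through a graph goes back to Cohen [2]. One bit of a pass is a Boolean matrix–vector product. The closest work is that of Auza and Lee [3], who find a spanning forest with $O(\log^4n)$ such products in $O(\log n)$ rounds of Borůvka's algorithm. We use a larger power of $\log n$ in queries and exponentially fewer rounds, and we prove that the number of rounds is optimal.

Assadi, Chakrabarty and Khanna [4] study OR queries that return a single bit. They prove that one round needs $\tilde\Omega(n^2)$ queries, which implies the case $r=d=1$ of our lower bound up to logarithms. In their model two rounds of $\tilde O(n)$ queries suffice [4, 5]. In ours all nodes answer the same queries, and two passes at depth one need $\Omega(n^{1/3})$ bits per node. Linear sketches of the incidence matrix solve connectivity in one round [6], using cancellations that OR does not offer.

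Several of our tools come from elsewhere. Clustering by random shifts is due to Linial and Saks [7] and Miller, Peng and Xu [8]. The fact that few shifted values come close to the maximum underlies the spanners of [9, 10]. Our Lemma 2 runs this clustering on a random induced subgraph and controls the unsampled vertices as well, in the spirit of the edge-sampling lemmas of [11, 12]. Squaring and contracting a graph is used for parallel connectivity in [13]. Round elimination with doubly exponential growth appears in [14], and spanners of random subgraphs are used to approximate Laplacians in [15].

## 2 Methodology

Let $G$ be an undirected graph on $V=[n]$, and let $\mathcal N_t(u)$ be the set of nodes within distance $t$ of $u$. The *$d$-hop graph* $H$ joins distinct nodes at distance at most $d$. We write $N[u]=\mathcal N_d(u)$ for its closed neighborhoods. "With high probability" (w.h.p.) means with probability at least $1-n^{-\gamma}$, for any desired constant $\gamma$.

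### 2.1 Bloom Filters with Re-Seeding

In a *pass* of length $c$ and depth $d$, the encoder chooses a seed $\phi(v)\in\{0,1\}^c$ for every node and receives
$$\mathcal B^t[u]=\bigvee_{v\in\mathcal N_t(u)}\phi(v)\qquad(u\in V,\ 1\le t\le d).$$
The seeds may depend on random coins and on all earlier codes of all nodes. The encoder has unlimited computing power, but it learns about $G$ only through the codes.

Graph DNA without its saturation threshold, which is the version analyzed in [1], is a one-pass encoder that keeps only $\mathcal B^d$.

### 2.2 The Number of Passes

**Theorem 1.** *Fix $d\ge1$. For large $n$ and $\log^{14}n\le c\le n$, the least number of passes of length $c$ that suffice to find the components of every $n$-node graph with probability at least $2/3$ is*
$$\Theta\left(\log\left(1+\frac{\log n}{\log c}\right)\right).$$

This follows from two more precise results, which hold for every depth. All proofs are in the Appendix.

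**Theorem 2.** *If an encoder with $r$ passes of length $c$ and depth $d$ finds the components of every $n$-node forest with probability at least $2/3$, then*
$$c\ \ge\ \frac{(n/2)^{1/((d+1)^r-1)}}{128\,d^2r}.\tag{1}$$
*If $r=1$, only $\mathcal B^d$ is kept, and $n\ge4d$, then $c\ge n/(24d)$.*

*Both bounds hold even for deciding whether one edge is present, when its endpoints and the rest of the forest are revealed after the last pass.*

A subgraph $K\subseteq H$ is a *spanner of stretch $s$* if $\operatorname{dist}_K\le s\cdot\operatorname{dist}_H$.

**Theorem 3.** *For every integer $2\le k\le\log_2n$, there is a randomized polynomial-time encoder with $5\lceil\log_2k\rceil+1$ passes of length $O(n^{19/k}\log^{13}n)$ that outputs a subgraph of $H$ which w.h.p. is a spanner of stretch $k^{O(\log k)}$. It uses only $\mathcal B^d$, and it applies to any graph $H$ accessed through ORs over closed neighborhoods.*

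The encoder groups the nodes into clusters of small diameter and gives each cluster a height. Each node is responsible for the adjacent clusters of its own height or higher, and there are at most $D$ of them.

> **Algorithm 1: Graph DNA with re-seeding**
>
> Start with singleton clusters and $D=n$. Repeat $\lceil\log_2k\rceil$ times:
>
> 1. (Two passes.) Join two clusters if some node is responsible for both. Assign levels and centers in this graph, using a sample at rate $1/D$.
> 2. (One pass.) Mark centers at rate $D^{-1/2}$. A node that sees a marked center at some level takes that center as a label, and hands its edges at that level to their other endpoints.
> 3. (No pass.) Combine the labels into one partition.
> 4. (Two passes.) Cluster the quotient graph and assign new heights. Now $D$ is roughly the square root of its old value.
>
> In one last pass, every node finds an edge to each cluster for which it is responsible.

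Step 2 produces the square root. A node that sees no marked center sees only about $\sqrt D$ centers. A node that receives edges has only about $D$ relevant centers within two steps, by Lemma 2, so it sees about $\sqrt D$ labels.

In two cases we can match the exponent in (1) exactly.

**Proposition 4.** *The components can be found w.h.p. with (a) one pass of length $n^{1/d}\log^{O(1)}n$ that uses the codes at all depths, or (b) two passes of length $n^{1/3}\log^{O(1)}n$. The first exponent is optimal for every fixed $d$, and the second is optimal for $d=1$.*

**Remark 1.** Since $\operatorname{dist}_H=\lceil\operatorname{dist}_G/d\rceil$, a spanner of stretch $s$ gives $\operatorname{dist}_K/s\le\operatorname{dist}_G\le d\cdot\operatorname{dist}_K$. For fixed $d$ and fixed $0<\varepsilon\le1/2$, codes of length $n^\varepsilon$ therefore give all distances within a constant factor after $O(\log(1/\varepsilon))$ passes. Any finite factor needs $\Omega(\log(1/\varepsilon))$ passes.

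**Remark 2.** The hard forests have nodes of large degree, so Theorem 2 is consistent with the guarantee of [1] for fixed neighborhood sizes. It limits what the codes contain. It does not restrict a method that is also given $G$ itself.

## 3 Collaborative Filtering with Re-Seeded Codes

Graph regularized matrix factorization adds a Laplacian penalty on the user embeddings $U$. For the $d$-hop graph the penalty is
$$\operatorname{Reg}(U)=\operatorname{tr}(U^\top\operatorname{Lap}(H)U)=\sum_{uv\in E(H)}\|U_u-U_v\|^2.$$
We consider estimating it when $U$ is supplied after the encoding is finished.

**Corollary 5.** *(a) Suppose that, for each $G$ and $U$, an encoder estimates $\operatorname{Reg}(U)$ within a finite multiplicative factor with probability at least $2/3$. Then it obeys the bounds of Theorem 2.*

*(b) For every integer $2\le k\le\log_2n$, there is an encoder with $5\lceil\log_2k\rceil+1$ passes of length $O(n^{19/k}\log^{16}n)$ with the following guarantee. For each $U$ chosen independently of its coins, w.h.p. it estimates $\operatorname{Reg}(U)$ within a factor $k^{O(\log k)}\log^3n$.*

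At fixed depth and sufficiently large polylogarithmic length, this task thus also takes $\Theta(\log\log n)$ passes. Part (b) holds for each fixed $U$. It is not a uniform spectral approximation, and it does not cover embeddings obtained by optimizing the estimate.

## 4 Conclusion

At fixed depth, no constant number of Bloom filter passes captures connectivity with $n^{o(1)}$ bits per node. With $\log^{14}n$ bits, $\Theta(\log\log n)$ passes are necessary and sufficient. We have not determined the exact exponents beyond Proposition 4, or the trade-off when $d$ grows with $n$. We also do not know whether $O(\log\log n)$ passes of polylogarithmic length can give a uniform constant-factor approximation of the regularizer.

## 5 Appendix

### 5.1 Proof of Theorem 1

For the lower bound we may assume $r\le c$, since otherwise $r>\log n$. Then (1) gives
$$(d+1)^r\ge\frac{\log(n/2)}{\log(128d^2c^2)}=\Omega\left(\frac{\log n}{\log c}\right).$$
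Together with $r\ge1$, this proves the lower bound.

For the upper bound, apply Theorem 3 with $k=\min\{\lfloor\log_2n\rfloor,\lceil600\log n/\log c\rceil\}$. The length is $O(c^{19/600}c^{13/14})$, which is at most $c$ for large $n$. A spanner of $H$ has the same components as $G$. ∎

### 5.2 Proof of Theorem 2

We name the nodes by a uniformly random permutation. For a fixed set $S$ of names and disjoint sets $O,Y$ of nodes,
$$\Pr[S\text{ meets }O\text{ and misses }Y]\le\frac{|O|}{|Y|+1}.\tag{2}$$
Indeed, by symmetry, each $o\in O$ is the only member of $Y\cup\{o\}$ with a name in $S$ with probability at most $1/(|Y|+1)$.

**A stronger model.** A *delayed query* is a function $\sigma:V\to\{0,\dots,d,\infty\}$. Its answer at $x$ is $\min_v(\sigma(v)+\operatorname{dist}(x,v))$, replaced by $\infty$ if it exceeds $d$. One bit of a pass, read at all depths, is the special case $\sigma\in\{0,\infty\}^V$. We allow $c$ delayed queries per pass.

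The answer to $\sigma$ is determined by $\sigma$ and by which balls $\mathcal N_t(x)$, $t\le d$, meet each of the $d$ sets $\sigma^{-1}(0),\dots,\sigma^{-1}(d-1)$.

**The forests.** Put $\kappa=32cd^2r$. For $\beta\in\{0,1\}$, let $G_0^\beta$ have two nodes, adjacent exactly when $\beta=1$. Given $G_{j-1}^\beta$ with $m=n_{j-1}$ nodes, which we call *old*, put $q=\kappa m$. Form $G_j^\beta$ by making every old node the root of a new complete $q$-ary tree of depth $d$.

Then $n_j\le2q^dm$, so $2\kappa n_j\le(2\kappa n_{j-1})^{d+1}$. Hence
$$n_r\le2(4\kappa)^{(d+1)^r-1}.\tag{3}$$

Give $G_j^0$ and $G_j^1$ the same random naming. Let $p_j$ be the maximum, over deterministic $j$-pass encoders, of the probability that the transcripts on the two graphs differ. Clearly $p_0=0$. We claim that
$$p_j\le p_{j-1}+\frac1{4r}.\tag{4}$$

**The first pass sees only the new trees.** Let $F$ be the forest of new trees, without the edges between old nodes. Fix $\beta$. For an old node $u$ and $1\le t\le d$, let $O_t(u)$ be the part of $\mathcal N_t(u)$ outside the tree of $u$. Let $Y_t(u)$ be the $q^t$ nodes at depth $t$ in that tree.

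A node of $O_t(u)$ either has depth $t-1$ in the tree of an old neighbor of $u$, or has depth at most $t-2$ in its own tree. The old graph is a forest and $q\ge m$, so
$$\sum_u|O_t(u)|\le2mq^{t-1}+2m^2q^{t-2}\le4mq^{t-1}.$$

The first pass involves $cd$ fixed sets of names. Say that it *leaks* if, for some $u$ and $t$, one of these sets meets $O_t(u)$ and misses $Y_t(u)$. By (2), this has probability at most $cd\cdot d\cdot4m/q=1/(8r)$.

Let $x$ have depth $i$ in the tree of $u$. The ball $\mathcal N_t(x)$ can differ from its version in $F$ only if $t>i$. In that case the additional nodes are $O_{t-i}(u)$, and the ball in $F$ contains $Y_{t-i}(u)$. So if there is no leak, the first pass gives the same answers on $G_j^\beta$ as on $F$. This holds for both values of $\beta$, except with probability $1/(4r)$.

**The later passes reduce to the old graph.** Condition on $F$ as an unordered collection of named rooted trees. The assignment of the root names to the old nodes is still uniform. Give the encoder the answers on $F$ as its first answers; these are now fixed.

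Each later query $\sigma$ can be simulated by one delayed query to $G_{j-1}^\beta$, namely
$$\sigma'(u)=\min_{v\text{ in the tree of }u}\big(\sigma(v)+\operatorname{depth}(v)\big).$$
Indeed, for $x$ in the tree of $u$, the answer to $\sigma$ is the smaller of its answer in $F$ and $\operatorname{depth}(x)$ plus the answer to $\sigma'$ at $u$. Values above $d$ are replaced by $\infty$ throughout.

The rest of the run is therefore a deterministic $(j-1)$-pass encoder on the randomly named old graph. Its transcripts differ with probability at most $p_{j-1}$. When there is no leak it coincides with the true run, which proves (4).

**Conclusion.** We have $p_r\le1/4$. Averaging over its coins, any encoder guesses a uniform $\beta$ with probability at most $5/8$, even if it is told the naming at the end. If (1) fails, then (3) gives $n_r\le n$. Padding with isolated nodes then contradicts success probability $2/3$.

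**One pass with final codes only.** Take two paths with $d$ nodes each, and attach $m=\lfloor n/2\rfloor-d$ leaves to the last node of each. Join the two first nodes exactly when $\beta=1$, and add an isolated node if $n$ is odd.

The extra edge changes $\mathcal N_d(x)$ only for path nodes $x$. It adds only nodes of the other path, and $\mathcal N_d(x)$ already contains all $m$ leaves on the side of $x$. By (2), the codes differ with probability at most $2cd/(m+1)$. Success probability $2/3$ requires this to be at least $1/3$. Since $m+1\ge n/4$, we obtain $c\ge n/(24d)$. ∎

### 5.3 Reading Neighbors from Codes

The following group-testing primitives are standard (compare [3, 4]).

**Lemma 1.** *For a given set $X\subseteq V$, each of the following can be done w.h.p. in one pass.*

- ***Find**, with $O(\log^3n)$ bits: for every $u$ with $N[u]\cap X\ne\emptyset$, learn a member of that set.*
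- ***List**, with $O(D\log^4n)$ bits: given labels on $X$, for every $u$ such that $N[u]\cap X$ carries at most $D$ labels, learn a member with each of these labels.*

*A node reported for $u$ always belongs to $N[u]\cap X$.*

*Proof.* Encode a node by its binary name followed by the complement of that name. The OR of a set of such words is itself such a word exactly when the set is a singleton.

For Find, seed $O(\log n)$ independent subsamples of $X$ at each rate $2^{-j}$, $0\le j\le\lceil\log_2n\rceil$. If $|N[u]\cap X|=m\ge1$ and $m\le2^j<2m$, a subsample contains exactly one of these $m$ nodes with probability at least $1/(2e)$.

For List, keep each label with probability $1/(2D)$ and run Find on the nodes whose labels are kept. A given label in $N[u]\cap X$ is the only one kept there with probability at least $1/(4D)$. Repeat $O(D\log n)$ times in parallel. ∎

### 5.4 Clustering from a Vertex Sample

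Put $b=n^{1/k}\ge2$ and $a=\lceil Cb^3\ln n\rceil$, where $C$ is a large constant. Let $\Gamma$ be a graph on at most $n$ *points*, with closed neighborhoods $N_\Gamma[v]$, and let $D\ge1$.

Sample a set $S$ of points independently at rate $1/D$. Independently, give every point $y$ an integer shift $\delta_y\ge2$ with $\Pr[\delta_y\ge2+j]=b^{-j}$. The *value* of $z\in S$ is
$$\operatorname{val}(z)=\max_{y\in S}\big(\delta_y-\operatorname{dist}_{\Gamma[S]}(y,z)\big)\ge2.$$

If $N_\Gamma[v]$ meets $S$, the *level* of $v$ is the largest value in $N_\Gamma[v]\cap S$. Its *parent* is any point $z$ attaining that value, and its *center* is any $y$ attaining $\operatorname{val}(z)$. Otherwise $v$ has level $0$ and is its own center.

**Lemma 2.** *W.h.p. the following hold, however ties are broken.*

1. *All levels are $O(k)$, and the parent of each point of positive level is within distance $O(k)$ of that point's center in $\Gamma[S]$.*
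2. *For every $v$, the points of $N_\Gamma[v]$ of level at least $\operatorname{level}(v)-1$ have at most $5aD$ distinct centers.*
3. *If $D=1$, the points of each $N_\Gamma[v]$ have at most $5a$ distinct centers.*

*Proof.* Part 1 holds because all shifts are $O(k)$ w.h.p.

For part 2, w.h.p. every closed neighborhood with more than $aD$ points meets $S$. This settles the points of level $0$. Now fix $v$ and an integer $2\le i\le O(k)$. For $y\in S$ put
$$f(y)=\delta_y-\operatorname{dist}_{\Gamma[S]}(y,N_\Gamma[v]\cap S),\qquad X=\{y\in S:f(y)\ge i-2\}.$$
If $v$ has level $i$, then $\max f=i$.

*The set $X$ is small.* Condition on $S$ and on $X$. The shifts remain independent. By memorylessness, each $y\in X$ has $f(y)\ge i+1$ with probability at least $b^{-3}$. Hence
$$\Pr[\operatorname{level}(v)=i\text{ and }|X|>a]\le(1-b^{-3})^a\le n^{-C}.\tag{5}$$

*An auxiliary matching is small.* Form a bipartite graph between $N_\Gamma[v]$ and $S\setminus N_\Gamma[v]$. Join $w$ to $y$ if $\Gamma$ has a path from $y$ to $w$ of length at most $\delta_y-i+2$ whose points, other than $w$, all lie in $S\setminus N_\Gamma[v]$.

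This bipartite graph depends only on the shifts and on $S\setminus N_\Gamma[v]$. Condition on these and fix a maximum matching, of size $\mu$. The points of $N_\Gamma[v]$ are still sampled independently at rate $1/D$. Whenever a matched point $w$ is sampled, its partner belongs to $X$. By the Chernoff bound,
$$\Pr[\mu\ge4aD\text{ and }|X|\le a]\le e^{-a}.\tag{6}$$
Take a union bound of (5) and (6) over $v$ and $i$. W.h.p., whenever $i=\operatorname{level}(v)$, we have $|X|\le a$ and $\mu<4aD$.

*Counting centers.* Let $w\in N_\Gamma[v]$ have level at least $i-1\ge1$, with parent $z$ and center $y\notin X$. There is a path in $\Gamma[S]$ from $y$ to $z$ of length
$$\delta_y-\operatorname{level}(w)\le\delta_y-i+1.$$
This path avoids $N_\Gamma[v]$, since otherwise $y\in X$. In particular $z\ne w$, and appending $w$ shows that $w$ and $y$ are joined in the bipartite graph.

Choose one such $w$ for each center outside $X$. Each point has only one center, so these pairs form a matching. The number of centers is therefore at most $|X|+\mu\le5aD$.

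For part 3, all points are sampled, and the values of adjacent points differ by at most one. Every $w\in N_\Gamma[v]$ thus has $\operatorname{level}(w)\ge\operatorname{val}(v)\ge\operatorname{level}(v)-1$, so part 2 applies. ∎

### 5.5 Proof of Theorem 3

Let $K$ consist of all edges reported so far by Find and List. Then $K\subseteq H$ always. The *$K$-diameter* of a set is the largest distance in $K$ between two of its members, where paths may leave the set.

Consider a partition of $V$ into clusters, each with an integer height in $[0,O(k)]$. Let $h(u)$ be the height of the cluster of $u$, and put
$$e(u)=\{\text{clusters of height at least }h(u)\text{ that meet }N[u]\}.$$
This set includes the cluster of $u$. We call the partition a *$(D,R)$-layering* if every cluster has $K$-diameter at most $R$ and $|e(u)|\le D$ for every $u$. Singletons of height $0$ form an $(n,1)$-layering.

**Lemma 3.** *Given a $(D,R)$-layering with $D,R\ge1$, five passes of length $O(\log^7n)$ produce w.h.p. an $(O(ka^3\sqrt D),\,O(k^3R))$-layering.*

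*Proof.* Each step uses fresh randomness.

**Step 1: cluster the two-step graph.** The points of $\Gamma_1$ are the clusters, and two are adjacent if they lie in a common set $e(u)$. Draw $S$ and the shifts as in Lemma 2, with parameter $D$. W.h.p. $|e(u)\cap S|=O(\log n)$ for all $u$.

In the first pass, for each height $h$, run List on the nodes of the sampled clusters of height at least $h$, labeled by cluster. For every $u$ this reveals $e(u)\cap S$, together with a member of $N[u]$ in each of these clusters. We now know $\Gamma_1[S]$ and all values.

In the second pass, for each pair $(h,i)$, run Find on
$$\{u:\ h(u)\le h\text{ and }e(u)\cap S\text{ contains a cluster of value }i\}.$$
A cluster $P$ of height $h$ lies in $e(u)$ exactly when $h(u)\le h$ and $u\in N[v]$ for some $v\in P$. So some node of $P$ finds a node exactly when $N_{\Gamma_1}[P]$ contains a sampled cluster of value $i$. This determines the level of every cluster and supplies a parent and a center. Nodes inherit the level and center of their cluster.

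Every edge of $\Gamma_1[S]$, and every link from a cluster to its parent, is realized by a path of length at most two in $K$ between the two clusters. By Lemma 2(1), the nodes with any given center have $K$-diameter $O(kR)$.

**Step 2: take the square root.** Mark each center independently with probability $D^{-1/2}$. In the third pass, for each pair $(h,i)$, run Find on the nodes of height at least $h$ and level $i$ whose center is marked. If a node of height $h$ finds such a node, call it *$i$-anchored* at the center of the node found.

For each pair $(h,i)$ define two *blocks* $(A,A')$, with labels on $A'$:

| Type | $A$ | $A'$ | Label on $A'$ |
|---|---|---|---|
| I | height $h$, not $i$-anchored | height $\ge h$, level $i$ | its center |
| II | height $h$, level $i$ | height $\le h$, $i$-anchored | the center at which it is $i$-anchored |

Every edge $uv$ of $H$ joins $A$ to $A'$ in some block. To see this, assume $h(u)\le h(v)$ and let $i$ be the level of $v$. If $u$ is not $i$-anchored, use type I for $(h(u),i)$. Otherwise use type II for $(h(v),i)$.

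We claim that w.h.p., in every block and for every $x\in A$, the set $N[x]\cap A'$ carries $O(a\sqrt D)$ labels.

- *Type I.* The set of centers that $x$ sees in $A'$ is fixed before the marking. If it had more than $a\sqrt D$ members, w.h.p. one would be marked and $x$ would be $i$-anchored.
- *Type II.* Let $P$ be the cluster of $x$, and let $u\in N[x]\cap A'$. Then $P\in e(u)$. The node found by $u$ lies in a cluster of $e(u)$ of level $i$, and that cluster therefore belongs to $N_{\Gamma_1}[P]$. Since $P$ also has level $i$, Lemma 2(2) places the label of $u$ in a set of at most $5aD$ centers. This set depends on $P$ but not on $u$, and is fixed before the marking. The label is marked, and w.h.p. only $O(a\sqrt D)$ members of the set are marked.

An anchored node is within distance one in $K$ of the node it found. So in every block, each label class has $K$-diameter at most some $R_1=O(kR)$.

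**Step 3: combine the labels.** Let $\Gamma_2$ join two nodes when their distance in the current graph $K$ is at most $R_1$. This graph is known, so we can apply Lemma 2 with $D=1$ without a pass. Group the nodes into *cells* according to their centers in $\Gamma_2$. Cells have $K$-diameter $O(kR_1)$.

Each label class lies in a closed neighborhood of $\Gamma_2$, so it meets at most $5a$ cells by Lemma 2(3). Hence, in every block and for every $x\in A$, the set $N[x]\cap A'$ meets at most $D_1=O(a^2\sqrt D)$ cells.

**Step 4: restore a single layering.** The points of $\Gamma_3$ are the cells, and two are adjacent if an edge of $H$ joins them. Draw a new sample $S$ and new shifts, with parameter $D_1$.

In the fourth pass, for every block, run List on the nodes of $A'$ that lie in sampled cells, labeled by cell. W.h.p. each $x\in A$ sees $O(\log n)$ such labels. The blocks cover all edges of $H$, so this reveals $\Gamma_3[S]$ and realizes each of its edges by an edge of $K$.

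In the fifth pass, for each $i$, run Find on the union of the sampled cells of value $i$. This gives every cell its level, parent and center, and realizes its parent link in $K$.

The new clusters are the unions of cells that have the same center and the same level. Their heights are these levels. By Lemma 2(1), their $K$-diameter is $O(k^2R_1)=O(k^3R)$. Every cell meeting $N[u]$ lies in the closed $\Gamma_3$-neighborhood of the cell of $u$. By Lemma 2(2), the new set $e(u)$ involves at most $5aD_1$ centers and $O(k)$ levels. Its size is thus $O(ka^3\sqrt D)$.

Each of the five passes runs $O(k^2)$ instances of Find, or of List with $O(\log n)$ labels. Its length is $O(\log^7n)$. ∎

We now finish the proof of Theorem 3. Write the recurrence of Lemma 3 as $D\mapsto M\sqrt D$, where $M=O(ka^3)=O(b^9\log^4n)$. By induction, after $j$ applications $D\le M^2n^{2^{-j}}$. For $j=\lceil\log_2k\rceil$ this gives
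$$D=O(b^{19}\log^8n),\qquad R=k^{O(\log k)}.$$

In the last pass, for each height $h$, run List with parameter $D$ on the nodes of height at least $h$, labeled by cluster. The length is $O(kD\log^4n)=O(n^{19/k}\log^{13}n)$.

Let $uv$ be an edge of $H$ with $h(u)\le h(v)$. Then $u$ finds a node in the cluster of $v$, so $\operatorname{dist}_K(u,v)\le R+1$. Hence $K$ is a spanner of stretch $R+1$. All computations between passes take polynomial time. ∎

### 5.6 Proof of Proposition 4

(a) For each rate $2^{-j}$, $0\le j\le\lceil\log_2n\rceil$, sample a set of nodes. Run List on it with parameter $O(n^{1/d}\log n)$, giving every node its own label. The same seeds can be decoded at every depth $t\le d$.

For an edge $uv$ of $G$, put $W_t=\mathcal N_t(u)\cup\mathcal N_t(v)$. Some $1\le t\le d$ satisfies $|W_t|\le n^{1/d}|W_{t-1}|$, and $W_{t-1}\subseteq\mathcal N_t(u)\cap\mathcal N_t(v)$. Take a rate within a factor two of $\min\{1,C\ln n/|W_{t-1}|\}$, rounding up. W.h.p. the sample meets $W_{t-1}$ and has $O(n^{1/d}\log n)$ members in $W_t$. Then $u$ and $v$ list a common node. Joining every node to the nodes it lists therefore gives exactly the components.

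(b) Put $D=n^{1/3}$. In the first pass, sample *hubs* at rate $D^{-2}$ and run Find on them. Call a node *heavy* if its closed neighborhood contains a hub, and *light* otherwise. W.h.p. there are $O(D)$ hubs, and every light node has $O(D^2\log n)$ neighbors.

In the same pass, take an independent sample $S$ at rate $1/D$ and run List on it with parameter $O(D\log n)$. This reveals $N[u]\cap S$ for every light $u$. That is enough to compute the levels, parents and centers of Lemma 2, with $k=\lfloor\log_2n\rfloor$, on the subgraph of $H$ induced by the light nodes.

Cluster the light nodes by center and level, using levels as heights. Cluster the heavy nodes by the hub they found, and give them one common height above all levels. This is a $(D\log^{O(1)}n,\,O(\log n))$-layering. The last pass of Section 5.5 then gives a spanner.

Optimality of the two exponents follows from (1). ∎

### 5.7 Proof of Corollary 5

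(a) In the instances of Theorem 2, let $U$ be the indicator vector of one of the two trees present when $\beta=0$. It is determined by the naming, and $\operatorname{Reg}(U)=0$ exactly when $\beta=0$. An estimate within a finite factor therefore decides $\beta$.

(b) Put $\ell=\lfloor\log_2n\rfloor+1$. For each pair $t,t'\le n$ of powers of two, sample independent sets $S,T\subseteq V$ at rates $1/t'$ and $1/t$. Let $H_{t,t'}$ consist of the edges of $H$ with one end in $S$ and the other in $T$.

A query on $H_{t,t'}$ is simulated by two queries on $H$, with the seeds restricted to $S$ and to $T$ respectively. Apply Theorem 3 to all these graphs in parallel. This gives spanners $K_{t,t'}$ of stretch $s=k^{O(\log k)}$. Put
$$Z=\sum_{t,t'}tt'\operatorname{tr}\big(U^\top\operatorname{Lap}(K_{t,t'})U\big).$$

*Upper tail.* An edge of $H$ lies in $H_{t,t'}$ with probability at most $2/(tt')$. Thus $\mathbb EZ\le2\ell^2\operatorname{Reg}(U)$, and $Z\le20\ell^2\operatorname{Reg}(U)$ with probability at least $0.9$.

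*Lower tail.* For numbers $y_1\ge\dots\ge y_n\ge0$, grouping the indices dyadically shows that some power of two $t\le n$ satisfies
$$ty_t\ge\frac1\ell\sum_iy_i.\tag{7}$$
We may assume $\operatorname{Reg}(U)>0$. Let $g_{uv}=\|U_u-U_v\|^2$ on edges of $H$ and $g_{uv}=0$ elsewhere. By (7), each row $u$ of $g$ has $t_u$ entries of size at least $\theta_u$, where $t_u\theta_u$ is at least $1/\ell$ of the row sum. There are $\ell$ possible values of $t_u$, so some $t$ satisfies
$$\sum_{u:\,t_u=t}t\,\theta_u\ge2\operatorname{Reg}(U)/\ell^2.$$
Apply (7) again to these numbers $\theta_u$. We obtain $t'$ rows, each with at least $t$ entries of size at least $\theta$, where $tt'\theta\ge2\operatorname{Reg}(U)/\ell^3$.

With probability at least $(1-1/e)^2>0.39$, the set $S$ contains one of these rows and $T$ contains one of that row's large entries. Then $H_{t,t'}$ has an edge with $g_{uv}\ge\theta$. By Cauchy–Schwarz, the squared differences along its spanner path sum to at least $\theta/s$. So $Z\ge2\operatorname{Reg}(U)/(s\ell^3)$ with probability at least $0.38$.

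Run $O(\log n)$ independent copies, and report the value ranked one quarter of the way from the top. By the Chernoff bound, w.h.p. it satisfies both bounds. The number of passes is that of Theorem 3, and the length grows by a factor $O(\log^3n)$. ∎
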